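\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Counting Nash Equilibria of Nongeneric Polynomial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many Nash equilibria a polynomial game can have when it has finitely many. Suppose the objectives have degree at most $d$ and the feasible sets have dimensions $k_1\ge k_2\ge\cdots$ with sum $k$. A game with finitely many KKT points has $O(d^k)$ equilibria. We show that the maximum over all games with finitely many equilibria has the exact order $d^{\,k+k_1(k-k_1)+k_2(k_1-1)}$. This holds for all connected feasible sets of positive dimension that satisfy a standard constraint qualification. The same order bounds the number of connected components of every equilibrium set. For quadratic games on boxes in $n$ variables, the maximum is $2^{\Theta(n^2)}$, while there are at most $3^n$ isolated KKT points.
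\end{abstract}

\maketitle

\section{Introduction}

Consider a game of $N\ge2$ players, in which the $i$th player chooses a vector $x_i\in\re^{n_i}$. Write
\[
x\coloneqq(x_1,\ldots,x_N),\qquad n\coloneqq n_1+\cdots+n_N,
\]
and let $x_{-i}$ be the vector $x$ with the block $x_i$ deleted. Facing $x_{-i}$, the $i$th player solves
\begin{equation}\label{eq:player}
\left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i}} & f_i(x_i,x_{-i})\\
\st & g_{i,j}(x_i)=0\ (j\in\mcal E_i),\\
 & g_{i,j}(x_i)\ge0\ (j\in\mcal I_i).
\end{array}\right.
\end{equation}
Here $\mcal E_i,\mcal I_i$ are finite sets and all the functions are real polynomials. Let $X_i$ be the feasible set of \eqref{eq:player} and let $X\coloneqq X_1\times\cdots\times X_N$. A point $x\in X$ is a (pure) \emph{Nash equilibrium} (NE) if every $x_i$ is a global minimizer of \eqref{eq:player}. Following Nie and Tang \cite{NT}, we call this a \emph{Nash equilibrium problem of polynomials} (NEPP). Its \emph{degree} is the largest total degree of the objectives.

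Nie and Tang gave a method that lists all NEs when there are finitely many. It searches the Karush--Kuhn--Tucker (KKT) points and cuts off those that are not NEs. Its termination is proved when the discarded points are also finite in number, as they are for generic NEPPs. Two finiteness conditions thus appear, one for NEs and one for KKT points. Under the second, the length of the list obeys a B\'ezout type bound. This leads to our question:
\begin{quote}
\emph{If an NEPP has finitely many NEs, how many can it have?}
\end{quote}
One might expect the generic count to remain an upper bound, as it does for isolated complex solutions of polynomial equations. The next example shows that it does not.

\begin{example}\label{ex:intro}
Let $T$ be the Chebyshev polynomial of degree $r\ge2$. Choose $M$ so large that $T(s)^2\le M(1+s^2)^{r-1}(s-\tau)^2$ for all $s\in\re$ and all zeros $\tau$ of $T$. Consider the unconstrained game
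\[
\begin{array}{lll}
\mbox{1st player:} & \min\limits_{x_1\in\re} &
T(x_1)^2\Big(M(1+x_1^2)^{r-1}\big(x_1-T(x_2)\big)^2-T(x_1)^2\Big),\\[2mm]
\mbox{2nd player:} & \min\limits_{x_2\in\re} & T(x_1)\,x_2 .
\end{array}
\]
The second player is optimal exactly when $T(x_1)=0$, and then $f_1=0$. If $T(T(x_2))\ne0$, the first player gets a negative value by moving to $T(x_2)$. If $T(T(x_2))=0$, then $f_1(\cdot,x_2)\ge0$. So the NEs are the $r^3$ solutions of
\[
\boxed{\,T(x_1)=0,\qquad T(T(x_2))=0.\,}
\]
For $r=6$, the objectives have degrees $34$ and $7$, and there are $216$ NEs. A generic game with these degrees has only $33\cdot6=198$ complex KKT points.
\end{example}

We now review related work. For finite games, McKelvey and McLennan \cite{MM} found the maximal number of regular totally mixed equilibria; see \cite{ITS} for recent results on generic bimatrix games. Datta \cite{Datta} showed that sets of totally mixed equilibria of nongeneric games realize all real varieties up to isomorphism. In these games each player's problem is linear, so the KKT conditions characterize the equilibria. For continuous strategy sets, homotopy methods for finding all equilibria are given in \cite{JRS}. The closest work to ours is by Nie, Ranestad and Tang \cite{NRT}. They computed the number of complex Fritz John points of generic problems, and they bounded it for nongeneric problems whenever it is finite. Their bound does not apply to Example~\ref{ex:intro}, whose KKT set consists of $r$ lines.

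The set of NEs is defined with one block of universal quantifiers, so general results of real algebraic geometry also apply to it \cite{BPR,GVZ}. For unconstrained games of degree $d$ with $n_1=\max_i n_i$, the fibered product method of Gabrielov, Vorobjov and Zell \cite{GVZ} bounds the number of components by $O(d^{\,n(n_1+1)})$. We will see that this exponent is too large by at least $n_1$. To the best of our knowledge, neither the true order nor any lower bound of higher order than $d^n$ was known.

\subsection*{Contributions}
Fix connected feasible sets on which the linear independence constraint qualification condition (LICQC) holds. Examples are whole spaces, balls, boxes, simplices and spheres. Let $k_i\coloneqq\dim X_i$, label the players so that $k_1\ge\cdots\ge k_N\ge1$, and put
\begin{equation}\label{eq:alpha}
k\coloneqq k_1+\cdots+k_N,\qquad
\alpha\coloneqq k+k_1(k-k_1)+k_2(k_1-1).
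\end{equation}
We prove the following.
\begin{itemize}
\item For every NEPP of degree at most $d$, the set of NEs has $O(d^\alpha)$ connected components. No genericity, convexity or compactness is assumed.

\item On any such feasible sets, there are NEPPs of degree at most $d$ whose set of NEs is finite and has $\Omega(d^\alpha)$ points. So the answer to our question is $\Theta(d^\alpha)$, whereas there are only $O(d^k)$ isolated KKT points. For two players, the exponent is $2k_1k_2+k_1$ instead of $k_1+k_2$. For $N$ scalar players, it is $2N-1$ instead of $N$.

\item The gap is already present in degree two. For quadratic objectives and box constraints, the largest finite number of NEs is $2^{\Theta(n^2)}$, whereas there are at most $3^n$ isolated KKT points.
\end{itemize}

Section~\ref{sc:pre} collects the tools we need. The upper bound is proved in Section~\ref{sc:upper}, and games attaining it are constructed in Section~\ref{sc:lower}. Section~\ref{sc:quad} treats quadratic games, and Section~\ref{sc:conc} discusses some remaining questions. A general position lemma is proved in the Appendix.

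\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[m]\coloneqq\{1,\ldots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The space of real polynomials in $x$ of degree at most $d$ is $\re[x]_d$. For a semialgebraic set $A$, $b_0(A)$ is the number of its connected components. A property is \emph{generic} if it fails only on a set of Lebesgue measure zero. The sets of KKT points and of NEs are denoted by $\mcal G$ and $\mcal G^*$. The set $\mcal G^*$ is closed, and it is semialgebraic by the Tarski--Seidenberg theorem. Except in Section~\ref{sc:quad}, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend on the dimensions and the constraints, but not on $d$ or the objectives.

\subsection{Semialgebraic sets}
We use three known facts. See \cite{BCR} for the first two. The third is a special case of a theorem of Barone and Basu \cite[Theorem~1.1]{BB}.

\begin{itemize}
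\item[(F1)] A polynomial has finitely many critical values on a smooth semialgebraic manifold. In particular, it is constant on each connected component of its critical set.

\item[(F2)] If all fibers of a semialgebraic map $A\to B$ have dimension at most $s$, then $\dim A\le\dim B+s$. If $A\subseteq\re^l\times\re^m$ is semialgebraic, then its fiber over a generic point of $\re^m$ has dimension at most $\dim A-m$. A set of negative dimension is empty.

\item[(F3)] Fix a real algebraic set $Z$ of real dimension $\kappa$ and an integer $s$. There is a constant $C$ such that $b_0(A)\le CD^\kappa$ for every $D\ge1$ and every $A\subseteq Z$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$.
\end{itemize}

\subsection{Faces and critical points}
Let $Y$ be a set given by finitely many polynomial equations and nonstrict inequalities. We call $Y$ \emph{regular} if the LICQC holds at each of its points, that is, if the gradients of the active constraints are linearly independent. A \emph{face} of $Y$ consists of all points with a given set of active constraints. The faces of a regular set are smooth semialgebraic manifolds.

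A point of $Y$ is \emph{critical} for a polynomial $p$ if it is a critical point of the restriction of $p$ to its face. Equivalently, $\nabla p$ is in the span of the active gradients. Every minimizer is critical. Products of regular sets are regular. By (F1), if $Y$ is regular, then so is $Y\cap\{p\le c\}$ for all but finitely many $c$.

The following assumption is in force throughout.

\begin{assumption}\label{as:main}
There are $N\ge2$ players. Each $X_i$ is nonempty, connected and regular. The dimensions $k_i=n_i-|\mcal E_i|$ satisfy $k_1\ge\cdots\ge k_N\ge1$.
\end{assumption}

Regularity follows from the nonsingularity of constraints that is assumed in \cite{NT}. We let $Z_i$ be the real Zariski closure of $X_i$, and $Z\coloneqq Z_1\times\cdots\times Z_N$. Then $\dim Z_i=k_i$ and $\dim Z=k$.

\subsection{KKT points}
For $x\in X$, let $B_i$ be the matrix whose columns are the gradients of the constraints active at $x_i$. The point $x$ is a \emph{KKT point} if, for each $i$, we have $\nabla_{x_i}f_i=B_i\lambda_i$ with $\lambda_{i,j}\ge0$ for all active $j\in\mcal I_i$. By regularity, $\mcal G^*\subseteq\mcal G$.

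\begin{prop}\label{pr:kkt}
Every NEPP of degree at most $d$ satisfies $b_0(\mcal G)=O(d^k)$. In particular, if $\mcal G$ is finite, then there are $O(d^k)$ NEs.
\end{prop}
\begin{proof}
On each face of $X$, the multipliers must be $\lambda_i=(B_i^TB_i)^{-1}B_i^T\nabla_{x_i}f_i$. After clearing the positive denominators $\det(B_i^TB_i)$, the set $\mcal G\subseteq Z$ is described by the signs of a bounded number of polynomials of degree $O(d)$. Now apply (F3).
\end{proof}

\section{An upper bound for all games}\label{sc:upper}

In this section, we show that $b_0(\mcal G^*)=O(d^\alpha)$. The proof combines the perturbation and critical point method of real algebraic geometry \cite{BPR} with the reduction to active constraints from semi-infinite programming \cite{HK}. We enlarge the components slightly and select one point in each. Every deviation of the $i$th player that is active at this point costs a factor $d^{k_i}$ in the count. The main task is to arrange that at most $k-1$ deviations are active, and that at most $k-k_1$ of them belong to the first player.

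\subsection{The set of critical strategies}
Let $V$ be the set of $x\in X$ such that, for every $i$, the point $x_i$ is critical for $f_i(\cdot,x_{-i})$ on $X_i$. Then $\mcal G^*\subseteq V$. For $\mcal E_i\subseteq J\subseteq\mcal E_i\cup\mcal I_i$, let $A_{i,J}(x)$ be the matrix with columns $\nabla_{x_i}f_i$ and $\nabla g_{i,j}$ ($j\in J$). Define
\[
h\coloneqq\sum_{i=1}^N\ \prod_J\Big(\det(A_{i,J}^TA_{i,J})+\sum_{j\in J}g_{i,j}^2\Big).
\]
This is a nonnegative polynomial of degree $O(d)$, and $V=\{x\in X:h(x)=0\}$ by regularity. We also need the set
\[
W\coloneqq\{(x_{-1},f_1(x)):x\in V\}.
\]

\begin{lemma}\label{lm:dim}
We have $\dim W\le k-k_1$. If $\mcal G^*\ne X$, then $\dim V\le k-1$.
\end{lemma}
\begin{proof}
By (F1), the projection of $W$ to $X_2\times\cdots\times X_N$ has finite fibers. So the first claim follows from (F2).

Consider the analytic manifold on which the equality constraints of the $i$th player hold and have independent gradients. Since $X_i$ is connected, it lies in one component $M_i$ of this manifold, and $\dim M_i=k_i$. Suppose $\dim V=k$. Faces with an active inequality have smaller dimension, so $V$ contains a nonempty open subset of $\prod_iM_i$ on which no inequality is active. There, the differential of $f_i$ along $M_i$ vanishes for every $i$. By analytic continuation, it vanishes on all of $\prod_iM_i$. Hence $f_i(\cdot,x_{-i})$ is constant on $X_i$ for all $i$ and all $x\in X$. This gives $\mcal G^*=X$.
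\end{proof}

\subsection{A relaxation with few active deviations}\label{ssc:relax}
Let $S_1,\ldots,S_b$ be the components of $\mcal G^*$, and assume $b\ge2$. Then $\mcal G^*\neq X$, so both bounds of Lemma~\ref{lm:dim} hold.

First, we pass to compact sets. Put $X_i(R)\coloneqq X_i\cap\{\|x_i\|^2\le R\}$. Choose $R$ such that
\[
\hat X\coloneqq X_1(R)\times\cdots\times X_N(R)
\]
is regular and meets every $S_\nu$. The compact sets $S_\nu\cap\hat X$ have pairwise disjoint open neighborhoods $U_\nu$ in $\hat X$. The set $K\coloneqq\hat X\setminus\bigcup_\nu U_\nu$ is compact and contains no NE. So it is covered by the increasing sequence of open sets
\[
\{x:\ f_i(v,x_{-i})<f_i(x)-1/j\ \mbox{ for some $i$ and some } v\in X_i(j)\},\qquad j=1,2,\ldots.
\]
Hence there are $\epsilon>0$ and $R'\ge R$ such that each $Y_i\coloneqq X_i(R')$ is regular and
\begin{equation}\label{eq:gap}
\min_{i\in[N]}\ \min_{v\in Y_i}\big(f_i(v,x_{-i})-f_i(x)\big)<-\epsilon\qquad(x\in K).
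\end{equation}
We also fix a sequence $\Delta$ of positive numbers tending to zero such that
\[
\hat X_\delta\coloneqq\{x\in\hat X:h(x)\le\delta\}
\]
is regular for every $\delta\in\Delta$.

Second, we charge the players a small fee for deviating. For $p=(p_1,\ldots,p_N)$ in the space $\mcal P\coloneqq(\re[x]_{2k})^N$, define
\[
\psi_i(x,v)\coloneqq f_i(v,x_{-i})+p_i(v,x_{-i})-f_i(x)\qquad(x\in\hat X,\ v\in Y_i).
\]
The term $f_i(x)$ is not perturbed, and $h,V,W$ do not depend on $p$. A pair $(i,v)$ is a \emph{tie} at $x$ if $\psi_i(x,v)=0$ and $v$ is critical for $\psi_i(x,\cdot)$ on $Y_i$.

For $\delta\in\Delta$, a \emph{pattern} of length $a\ge0$ is a tuple $\pi=(\Gamma_0;i_1,\Gamma_1;\ldots;i_a,\Gamma_a)$, where $\Gamma_0$ is a face of $\hat X_\delta$, $i_l\in[N]$, and $\Gamma_l$ is a face of $Y_{i_l}$. Let $O_\pi$ be the open set of points $(x,v_1,\ldots,v_a)\in\Gamma_0\times\cdots\times\Gamma_a$ for which the pairs $(i_l,v_l)$ are distinct. Let
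\[
\mcal M_\pi\coloneqq\{(x,v_1,\ldots,v_a)\in O_\pi:\ \psi_{i_l}(x,v_l)=0\ (l\in[a])\}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lm:generic}
A generic $p\in\mcal P$ has the following properties.
\begin{itemize}
\item[(i)] The set $F$ of points $x\in\hat X$ with at least $k$ ties is finite, and $F\cap V=\emptyset$.
\item[(ii)] Let $F'$ be the set of $(y,t)\in X_2\times\cdots\times X_N\times\re$ such that $(f_1+p_1)(\cdot,y)$ takes the value $t$ at more than $k-k_1$ of its critical points on $Y_1$. Then $F'$ is finite, and $F'\cap W=\emptyset$.
\item[(iii)] For all $\delta\in\Delta$ and all patterns $\pi$ of length $a\le k$, the functions $\psi_{i_l}(x,v_l)$ on $O_\pi$ have linearly independent differentials at every point of $\mcal M_\pi$. In particular, $\mcal M_\pi$ is a smooth manifold.
\end{itemize}
\end{lemma}

Fix such a $p$ with $0<p_i<\epsilon$ on $Y_1\times\cdots\times Y_N$ for all $i$. This is possible because these inequalities define a nonempty open subset of $\mcal P$. By (i) and (ii), the set
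\[
F\cup\{x\in\hat X:(x_{-1},f_1(x))\in F'\}
\]
is compact and $h$ is positive on it. Fix $\delta\in\Delta$ so small that $\hat X_\delta$ misses this set. Then
\begin{equation}\label{eq:few}
\begin{array}{c}
\mbox{every $x\in\hat X_\delta$ has at most $k-1$ ties,}\\
\mbox{and at most $k-k_1$ of them belong to the first player.}
\end{array}
\end{equation}
The relaxation of $\mcal G^*$ that we use is the compact set
\[
\mcal R\coloneqq\{x\in\hat X_\delta:\ \psi_i(x,v)\ge0\ \ (i\in[N],\ v\in Y_i)\}.
\]
It contains $\mcal G^*\cap\hat X$, because $p_i>0$ and $h$ vanishes on $\mcal G^*$. It misses $K$, by \eqref{eq:gap} and $p_i<\epsilon$. So the sets $\mcal R_\nu\coloneqq\mcal R\cap U_\nu$ partition $\mcal R$ into $b$ nonempty relatively open subsets. In particular, each $\mcal R_\nu$ is compact.

\subsection{Counting the components}

\begin{theorem}\label{tm:upper}
Under Assumption~\ref{as:main}, there is a constant $C$, depending only on the dimensions and the constraints, such that every NEPP of degree at most $d\ (d\ge1)$ satisfies $b_0(\mcal G^*)\le Cd^\alpha$. Here $\alpha$ is as in \eqref{eq:alpha}.
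\end{theorem}
\begin{proof}
We may assume $b\ge2$, and we keep the notation of Section~\ref{ssc:relax}.

First, we choose a function that separates the sets $\mcal R_\nu$. If $A,B\subseteq\re^n$ are disjoint nonempty compact sets, then the points equidistant from them form a closed set with empty interior. Indeed, let $c$ be such a point and let $w\in A$ be nearest to $c$. When $c$ moves slightly toward $w$, the closed ball around it through $w$ lies in the former open ball together with $w$, so it misses $B$. Therefore we can choose $c$ such that
\[
\theta(x)\coloneqq\|x-c\|^2
\]
has distinct minimum values on $\mcal R_1,\ldots,\mcal R_b$.

Second, we show that each of these values is a critical value of $\theta$ on some $\mcal M_\pi$. Let $u$ minimize $\theta$ on $\mcal R_\nu$. It is a local minimizer on $\mcal R$. If $v\in Y_i$ and $\psi_i(u,v)=0$, then $v$ minimizes $\psi_i(u,\cdot)$ on $Y_i$, so $(i,v)$ is a tie at $u$. By \eqref{eq:few}, we can list all such pairs as $(i_1,v_1),\ldots,(i_a,v_a)$, where
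\begin{equation}\label{eq:adm}
a\le k-1,\qquad a_1\coloneqq|\{l:i_l=1\}|\le k-k_1 .
\end{equation}
Let $\pi$ be the pattern formed by the faces that contain $u,v_1,\ldots,v_a$. The differential of $\psi_{i_l}(u,\cdot)$ along $\Gamma_l$ vanishes at $v_l$. So Lemma~\ref{lm:generic}(iii) says that the linear forms
\[
\omega_l\coloneqq \mathrm d_x\psi_{i_l}(u,v_l)\qquad(l\in[a])
\]
are independent on the tangent space $T_u\Gamma_0$.

Suppose that $\mathrm d\theta$ is not in their span on $T_u\Gamma_0$. Then there is a smooth curve $\gamma$ in $\Gamma_0$ with $\gamma(0)=u$ such that $\mathrm d\theta(\gamma'(0))=-1$ and $\omega_l(\gamma'(0))=1$ for all $l$. For $(s,v)$ near $(0,v_l)$, the function $\psi_{i_l}(\gamma(s),v)$ increases with $s$. Hence
\[
\psi_{i_l}(\gamma(s),v)\ge\psi_{i_l}(u,v)\ge0
\]
for all small $s\ge0$ and all $v$ in a fixed open neighborhood of $v_l$ in $Y_{i_l}$. On the compact remainder of each $Y_i$, the function $\psi_i(u,\cdot)$ is positive, and so is $\psi_i(\gamma(s),\cdot)$ for small $s$. Thus $\gamma(s)\in\mcal R$ and $\theta(\gamma(s))<\theta(u)$ for small $s>0$, a contradiction. So $\mathrm d\theta$ is in the span of the $\omega_l$, and $(u,v_1,\ldots,v_a)$ is a critical point of $\theta$ on $\mcal M_\pi$.

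Last, we count the critical values. The critical set of $\theta$ on $\mcal M_\pi$ lies in the fixed algebraic set $Z\times Z_{i_1}\times\cdots\times Z_{i_a}$. By \eqref{eq:adm} and $k_1\ge k_2$, the dimension of the latter is at most
\[
k+a_1k_1+(k-1-a_1)k_2\ \le\ k+(k-k_1)k_1+(k_1-1)k_2\ =\ \alpha .
\]
The manifold $\mcal M_\pi$ is given by the sign conditions that define the faces, the inequalities $\|v_l-v_{l'}\|^2>0$ for $l\ne l'$ with $i_l=i_{l'}$, and the equations $\psi_{i_l}=0$. The equations in this description have independent gradients, by regularity and Lemma~\ref{lm:generic}(iii). So the critical set is cut out by one more equation: the Gram determinant of these gradients and $\nabla\theta$ vanishes. All these polynomials have degree $O(d)$, and their number is bounded in terms of the dimensions and the constraints. By (F3) and (F1), $\theta$ has $O(d^\alpha)$ critical values on $\mcal M_\pi$. The number of patterns satisfying \eqref{eq:adm} is bounded in the same terms. Hence $b=O(d^\alpha)$.
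\end{proof}

\section{Games attaining the bound}\label{sc:lower}

In this section, we extend Example~\ref{ex:intro} to all feasible sets. All objectives will vanish on a union of hyperplanes. There, the first player has a profitable deviation unless each coordinate of $x_{-1}$ lies in a fine grid. The second player does the same for all but one of the coordinates of $x_1$. A player uses the same variables to test every coordinate, which is why products of dimensions appear in $\alpha$. Such reuse of quantified variables, along with iterated polynomials, is familiar from lower bounds for quantifier elimination \cite{DH}.

\subsection{Test polynomials}
Fix $r\ge2$ and let $T$ be the Chebyshev polynomial of degree $r$. It maps $[-1,1]$ to itself, and its $l$th iterate $T^{(l)}$ is the Chebyshev polynomial of degree $r^l$. For $\kappa\ge1$, let $G_\kappa$ be the zero set of $T^{(\kappa+1)}$. It consists of $r^{\kappa+1}$ points of $(-1,1)$.

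\begin{lemma}\label{lm:test}
For all $\kappa\ge1$ and $m\ge0$, there are $\Lambda>0$ and a polynomial $Q(t,z)$ on $\re^\kappa\times\re^m$, of degree at most $m(2r+6)$, such that:
\begin{itemize}
\item[(i)] If $z\in(G_\kappa)^m$, then $Q(\cdot,z)$ is nonnegative on $\re^\kappa$ and has finitely many real zeros.
\item[(ii)] If $z\notin(G_\kappa)^m$, then $Q(\cdot,z)$ is negative somewhere in $(-\Lambda,\Lambda)^\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
For a scalar $\zeta$, put
\[
E(t,\zeta)\coloneqq(t_1-T(\zeta))^2+\sum_{l=2}^\kappa(t_l-T(t_{l-1}))^2 .
\]
Its only zero in $t$ is $o(\zeta)\coloneqq(T^{(1)}(\zeta),\ldots,T^{(\kappa)}(\zeta))$. Let $B$ be the ball $\|t\|^2\le\kappa+1$. For a constant $M>0$, define
\[
\begin{aligned}
q(t,\zeta)&\coloneqq M E(t,\zeta)+T(t_\kappa)^2\big(\|t\|^2-\kappa-1\big),\\
q_0(t,\zeta)&\coloneqq(1+\zeta^2)\|t\|^2+1-\zeta^2 .
\end{aligned}
\]
They have degrees $2r+2$ and $4$. We check three properties.

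(a) \emph{If $t\notin B$, then $q>0$ and $q_0>0$ for every $\zeta$.} This is clear for $q_0$. Both terms of $q$ are nonnegative. If both vanish, then $t=o(\zeta)$ and $\zeta\in G_\kappa$. This gives $t\in[-1,1]^\kappa\subseteq B$, a contradiction.

(b) \emph{If $\zeta\notin G_\kappa$, then $q$ or $q_0$ is negative at some $t\in B$.} For $|\zeta|>1$ we have $q_0(0,\zeta)<0$. For $|\zeta|\le1$ we have $o(\zeta)\in[-1,1]^\kappa$ and $T^{(\kappa+1)}(\zeta)\neq0$, so $q(o(\zeta),\zeta)<0$.

(c) \emph{If $M$ is large and $\zeta\in G_\kappa$, then $q_0>0$ for all $t$, and $q\ge0$ with equality only at $t=o(\zeta)$.} The claim for $q_0$ holds because $|\zeta|<1$. For $q$, we may assume $t\in B$, by (a). Let $L_0$ be a Lipschitz constant of $T$ on $[-\sqrt{\kappa+1},\sqrt{\kappa+1}]$, and write $o=o(\zeta)$. Then
\[
|t_1-o_1|\le\sqrt E,\qquad |t_l-o_l|\le\sqrt E+L_0|t_{l-1}-o_{l-1}|\quad(2\le l\le\kappa).
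\]
So $|T(t_\kappa)|=|T(t_\kappa)-T(o_\kappa)|\le L_1\sqrt E$, for a constant $L_1$ depending only on $r$ and $\kappa$. Hence $q\ge(M-(\kappa+1)L_1^2)E$, and any $M>(\kappa+1)L_1^2$ works.

Now choose points $c_j,c_j'\in\re^\kappa$ ($j\in[m]$) such that the $2m$ balls $c_j+B$ and $c_j'+B$ are disjoint. Choose $\Lambda$ such that they lie in $(-\Lambda,\Lambda)^\kappa$, and let
\[
Q(t,z)\coloneqq\prod_{j=1}^m q(t-c_j,z_j)\,q_0(t-c_j',z_j).
\]
Item (i) follows from (c). If some $z_j\notin G_\kappa$, then by (b) one factor is negative at a point of its own ball. By (a), all other factors are positive at that point. This proves (ii).
\end{proof}

\subsection{The construction}
We first work with strategies $y_i\in\re^{k_i}$. Write $y_1'\coloneqq(y_{1,2},\ldots,y_{1,k_1})$. Let $Q_1(y_1,y_{-1})$ and $Q_2(y_2,y_1')$ be given by Lemma~\ref{lm:test} for
\[
(\kappa,m)=(k_1,\,k-k_1)\qquad\mbox{and}\qquad(\kappa,m)=(k_2,\,k_1-1),
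\]
respectively, with a common $\Lambda\ge2$. Put $\sigma(y)\coloneqq T(y_{1,1}-y_{2,1})^2$. For everywhere positive polynomials $\rho_1\in\re[y_1]_2$ and $\rho_2\in\re[y_2]_2$, consider the objectives
\begin{equation}\label{eq:game}
f_1\coloneqq\rho_1\sigma Q_1,\qquad f_2\coloneqq\rho_2\sigma Q_2,\qquad
f_i\coloneqq\sigma\|y_i\|^2\quad(i\ge3).
\end{equation}
Their degrees are at most $2+2r+(k-1)(2r+6)\le2k(r+3)$.

\begin{prop}\label{pr:game}
Let $D_i\subseteq\re^{k_i}$ be semialgebraic sets containing $[-\Lambda,\Lambda]^{k_i}$. For generic positive $\rho_1,\rho_2$, the game \eqref{eq:game} on $D_1\times\cdots\times D_N$ has finitely many NEs. Exactly $r^\alpha$ of them satisfy $\sigma=0$.
\end{prop}
\begin{proof}
The polynomial $\sigma$ is nonnegative, and it does not vanish on any open set of $y_1$, or of $y_2$, when the other strategies are fixed. So Lemma~\ref{lm:test} gives
\begin{equation}\label{eq:test}
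\begin{aligned}
f_1(\cdot,y_{-1})\ge0\mbox{ on }D_1&\iff y_{-1}\in(G_{k_1})^{k-k_1},\\
f_2(\cdot,y_{-2})\ge0\mbox{ on }D_2&\iff y_1'\in(G_{k_2})^{k_1-1}.
\end{aligned}
\end{equation}

Suppose $\sigma(y)=0$. Then all objective values are zero, and the players $i\ge3$ are optimal. So a feasible $y$ is an NE if and only if both conditions in \eqref{eq:test} hold. For each choice of $y_{-1}$ and $y_1'$ in these grids, the equation $\sigma=0$ has $r$ solutions $y_{1,1}$, all in $(-2,2)$. The resulting points are feasible. Their number is $r$ to the power
\[
1+(k_1+1)(k-k_1)+(k_2+1)(k_1-1)=\alpha .
\]

It remains to show that there are finitely many NEs with $\sigma(y)>0$. At such an NE, $y_i=0$ for all $i\ge3$. There are three cases.

\emph{Case 1: $Q_1=0$ at $y$.} The first player's minimum is zero, so $y_{-1}$ lies in a finite set by \eqref{eq:test}. For each such $y_{-1}$, Lemma~\ref{lm:test}(i) leaves finitely many $y_1$.

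\emph{Case 2: $Q_1\ne0$ and $Q_2=0$ at $y$.} In the same way, there are finitely many choices of $(y_1',y_2)$. Each choice fixes $y_{-1}$, and hence the first player's minimum value $\mu$, which is nonzero in this case. The remaining coordinate $y_{1,1}$ is a root of the univariate polynomial $f_1-\mu$. This polynomial is not identically zero, because $f_1$ vanishes at the roots of $\sigma$.

\emph{Case 3: $Q_1Q_2\ne0$ at $y$.} Partition $D_1$ and $D_2$ into finitely many smooth semialgebraic manifolds, and fix pieces $A_1\subseteq D_1$ and $A_2\subseteq D_2$. Let $I$ be the set of
\[
(y_1,y_2,\rho_1,\rho_2)\in A_1\times A_2\times\re[y_1]_2\times\re[y_2]_2
\]
such that, at $(y_1,y_2,0,\ldots,0)$, we have $\sigma Q_1Q_2\ne0$ and the differential of $\rho_i\sigma Q_i$ along $A_i$ vanishes for $i=1,2$. Every NE of this case with $(y_1,y_2)\in A_1\times A_2$ gives a point of $I$. For fixed $(y_1,y_2)$, the vanishing imposes $\dim A_1+\dim A_2$ linear conditions on $(\rho_1,\rho_2)$. They are independent, since $\mathrm d(\rho_i\sigma Q_i)=\sigma Q_i\,\mathrm d\rho_i$ for every affine $\rho_i$ vanishing at $y_i$. By (F2), $\dim I$ is at most the dimension of the space of pairs $(\rho_1,\rho_2)$. So the fiber of $I$ over a generic pair is finite.
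\end{proof}

The positive polynomials have nonempty interior in $\re[y_i]_2$, so $\rho_1,\rho_2$ as in Proposition~\ref{pr:game} exist. We now transfer the game to the given feasible sets.

\begin{theorem}\label{tm:lower}
Under Assumption~\ref{as:main}, for every $d\ge10k$ there is an NEPP of degree at most $d$ on $X_1,\ldots,X_N$ such that
\[
\Big(\Big\lfloor\frac d{2k}\Big\rfloor-3\Big)^{\alpha}\ \le\ |\mcal G^*|\ <\ \infty .
\]
\end{theorem}
\begin{proof}
Let $r\coloneqq\lfloor d/(2k)\rfloor-3\ge2$. By Noether normalization, there is a linear map $\tau_i:\re^{n_i}\to\re^{k_i}$ with finite fibers on $Z_i$. By (F2), the set $D_i\coloneqq\tau_i(X_i)$ has dimension $k_i$, so it has an interior point. After composing $\tau_i$ with a translation and a dilation, we have $D_i\supseteq[-\Lambda,\Lambda]^{k_i}$. Take the game of Proposition~\ref{pr:game} and substitute $y_i=\tau_i(x_i)$. The resulting NEPP has degree at most $2k(r+3)\le d$. A point $x\in X$ is an NE of it if and only if $(\tau_1(x_1),\ldots,\tau_N(x_N))$ is an NE of \eqref{eq:game}. Each of the latter has a finite nonempty preimage in $X$.
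\end{proof}

Theorems~\ref{tm:upper} and \ref{tm:lower} and Proposition~\ref{pr:kkt} give the answer to our question.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:main}, consider all NEPPs of degree at most $d$ on $X_1,\ldots,X_N$. As $d\to\infty$, the largest finite value of $|\mcal G^*|$ and the largest value of $b_0(\mcal G^*)$ are both $\Theta(d^\alpha)$. In the games of Theorem~\ref{tm:lower}, the fraction of NEs that are isolated KKT points is $O(d^{\,k-\alpha})$, which tends to zero.
\end{corollary}

\section{Quadratic games on boxes}\label{sc:quad}

In this section, the degree is two and the number $n$ of variables grows. Each $X_i$ is a box, that is, a product of compact intervals of positive length. All constants are absolute.

\begin{theorem}\label{tm:quad}
Consider NEPPs of degree at most two with box constraints, in $n$ variables in total.
\begin{itemize}
\item[(i)] Every such NEPP has $b_0(\mcal G)\le3^n$ and $b_0(\mcal G^*)\le2^{O(n^2)}$.
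\item[(ii)] For every $n\ge8$, there is one with two players and $2^{n^2/16}\le|\mcal G^*|<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) On each of the $3^n$ faces of $X$, the KKT conditions are linear equations and inequalities, so they define a convex set. This gives the first bound.

The Hessian of $f_i$ in $x_i$ is constant. Call a face of $X_i$ \emph{definite} if this Hessian is positive definite along it; vertices are definite. Among the minimizers of $f_i(\cdot,x_{-i})$ on $X_i$, take one whose face has the least dimension. That face is definite, since otherwise the objective is constant along a segment leading to a smaller face. For a definite face $\Gamma$, the minimizer $v_\Gamma(x_{-i})$ over its affine hull is an affine function of $x_{-i}$. So $x\in X$ is an NE if and only if
\[
v_\Gamma(x_{-i})\in X_i\ \Longrightarrow\ f_i(x)\le f_i(v_\Gamma(x_{-i}),x_{-i})
\]
for all $i$ and all definite faces $\Gamma$ of $X_i$. This describes $\mcal G^*$ by the signs of $s\le2n+(2n+1)3^n$ polynomials of degree at most two. The realizations of all sign conditions on $s$ such polynomials in $\re^n$ have $(O(s))^n$ components in total \cite{PR}. This gives the second bound.

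(ii) Let $m\coloneqq\lfloor n/8\rfloor$, $L\coloneqq n-4m$ and $R\coloneqq2^{L+1}$. The first player chooses $b\in[0,1]^L$, $s\in[0,1]^m$ and $\xi,\eta\in[0,R]^m$. The second player chooses $y\in[0,R]^m$. Put
\[
\begin{aligned}
z&\coloneqq1+\sum_{l=1}^L2^lb_l,\\
\phi_j&\coloneqq(z-y_j+\xi_j-\eta_j)^2+\xi_j\eta_j+s_j\big(2R(\xi_j+\eta_j)-1\big).
\end{aligned}
\]
The objectives are the quadratic polynomials
\[
f_1\coloneqq\sum_{j=1}^m\phi_j+mR^2\sum_{l=1}^Lb_l(1-b_l),\qquad
f_2\coloneqq\sum_{j=1}^ms_jy_j .
\]
The function $f_1$ is strictly concave in each $b_l$. So every best response of the first player has $b\in\{0,1\}^L$. For such $b$, the number $z$ runs through the odd integers in $[0,R]$.

Fix such a $b$, and write $c\coloneqq z-y_j$, so that $|c|\le R-1$. We minimize $\phi_j$ over $(\xi_j,\eta_j,s_j)$. For $s_j=0$, the minimum is $0$, and it is attained only at
\[
(\xi_j,\eta_j)=(\max\{-c,0\},\max\{c,0\}).
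\]
For $s_j=1$, we have $\phi_j\ge c^2-1+2(\xi_j+\eta_j)$. So the minimum is $c^2-1$, and it is attained only at $(0,0)$. Since $\phi_j$ is affine in $s_j$, a minimizer with $0<s_j<1$ would force these two minima to agree and their minimizers to agree. This would mean $c^2=1$ and $c=0$, which is impossible. Hence
\[
\min\phi_j=\min\{0,\,(z-y_j)^2-1\},
\]
there are at most two minimizers, and $s_j=1$ whenever $|z-y_j|<1$. In particular, the first player has finitely many best responses to each $y$.

Consider an NE, and suppose that some coordinate of $y$ is not an even integer. It is at distance less than $1$ from an odd integer in $[0,R]$, so the first player's minimum is negative. Hence, at the NE, $|z-y_j|<1$ for some $j$. Then $s_j=1$ and $y_j>0$, and the second player gains by setting $y_j=0$. This contradiction shows that all $y_j$ are even integers. Therefore $\mcal G^*$ is finite.

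Conversely, let all $y_j$ be even integers in $[0,R]$. Then every $b\in\{0,1\}^L$ extends to a best response with $s=0$, and $f_2$ is identically zero when $s=0$. Since $L\ge n/2$ and $m+1\ge n/8$, we get
\[
|\mcal G^*|\ge2^L(2^L+1)^m\ge2^{L(m+1)}\ge2^{n^2/16}.\qedhere
\]
\end{proof}

\section{Conclusions and Discussions}\label{sc:conc}

We have found the order of the largest finite number of NEs of a polynomial game. It is $\Theta(d^\alpha)$ on fixed feasible sets, and $2^{\Theta(n^2)}$ for quadratic games on boxes. The corresponding bounds for isolated KKT points are $O(d^k)$ and $3^n$. The additional equilibria are isolated by global optimality, and first order conditions do not separate them from their neighbors.

This matters for computing all NEs. The enumeration method of \cite{NT} is proved to pass from one NE to the next when the current NE is an isolated KKT point. By Corollary~\ref{cor:main}, this hypothesis can fail at almost all NEs of a game that has finitely many. Replacing the game by a nearby one of the same degree with a finite KKT set does not help, because that game has only $O(d^k)$ KKT points. Moreover, any method that lists the NEs whenever they are finite in number must sometimes output $2^{\Omega(n^2)}$ points, even for two quadratic players.

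Several questions remain. We have not determined the leading constant in Corollary~\ref{cor:main}, or the constant in the exponent in Theorem~\ref{tm:quad}. Connectedness of the feasible sets enters only through the bound $\dim V\le k-1$, and it would be interesting to know the exponent for each disconnected feasible set. The sharp exponents for zero-sum games and for generalized Nash equilibrium problems are also not determined here.

\appendix
\section{General position of ties}

We prove Lemma~\ref{lm:generic} by interpolation. Let $w_1,\ldots,w_a\in\re^n$ be distinct points, with $a\le k$. Then a polynomial in $\re[x]_{2k}$ can have arbitrary values and gradients at these points. Indeed, one can take
\[
\sum_{l=1}^a\ell_l(x)\prod_{l'\ne l}\|x-w_{l'}\|^2
\]
with suitable affine functions $\ell_l$.

\begin{proof}[Proof of Lemma~\ref{lm:generic}]
(i) Fix a semialgebraic set $A\subseteq\hat X$, an integer $a\le k$, players $i_1,\ldots,i_a$, and faces $\Gamma_l$ of $Y_{i_l}$. Let $I$ be the semialgebraic set of
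\[
(x,v_1,\ldots,v_a,p)\in A\times\Gamma_1\times\cdots\times\Gamma_a\times\mcal P
\]
such that the pairs $(i_l,v_l)$ are distinct ties at $x$. For fixed $(x,v_1,\ldots,v_a)$, the $l$th tie prescribes the value of $p_{i_l}$ at $(v_l,x_{-i_l})$ and its derivatives along $\Gamma_l$ there. The points that belong to the same player are distinct, and different players have separate polynomials $p_i$. By interpolation, these are $\sum_l(1+\dim\Gamma_l)$ independent affine conditions on $p$. So (F2) gives
\[
\dim I\le\dim\mcal P+\dim A-a .
\]
By (F2) again, the fiber of $I$ over a generic $p$ has dimension at most $\dim A-a$.

Take $a=k$. For $A=\hat X$, the generic fiber is finite. For $A=V\cap\hat X$, it is empty, by Lemma~\ref{lm:dim}. There are finitely many choices of players and faces, so (i) follows.

(ii) Let $a\coloneqq k-k_1+1\le k$. Fix a semialgebraic set $A\subseteq X_2\times\cdots\times X_N\times\re$ and faces $\Gamma_1,\ldots,\Gamma_a$ of $Y_1$. Consider the tuples $(y,t,v_1,\ldots,v_a,p)$ such that $(y,t)\in A$ and the $v_l\in\Gamma_l$ are distinct critical points of $(f_1+p_1)(\cdot,y)$ with value $t$. For fixed $(y,t,v_1,\ldots,v_a)$, this again imposes $\sum_l(1+\dim\Gamma_l)$ independent affine conditions on $p$. So the fiber over a generic $p$ has dimension at most $\dim A-a$. For $A=X_2\times\cdots\times X_N\times\re$ we have $\dim A=a$, and the fiber is finite. For $A=W$ it is empty, by Lemma~\ref{lm:dim}.

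(iii) By interpolation, the map
\[
O_\pi\times\mcal P\to\re^a,\qquad(x,v_1,\ldots,v_a,p)\mapsto\big(\psi_{i_l}(x,v_l)\big)_{l\in[a]}
\]
has a surjective derivative in $p$ at every point. By the parametric transversality theorem \cite[Chapter~2]{GP}, for generic $p$ the origin is a regular value of its restriction to $O_\pi\times\{p\}$. There are countably many pairs $(\delta,\pi)$, so a generic $p$ works for all of them.
\end{proof}

\end{document}
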